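# Generic invertibility of reassignment and synchrosqueezing with a Gaussian window – toward lossless inference from nonlinear time-frequency representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reassigned spectrogram and the modulus of the synchrosqueezing transform (SST, before smoothing in frequency) are usually treated as irreversible. We prove that, with a Gaussian window, either one determines the signal up to a global phase in two cases. The first covers every signal whose Gaussian smoothing satisfies no algebraic differential equation, with uniqueness among all tempered distributions. The second covers all finite time series on a fixed grid with at least two nonzero samples, with uniqueness within that class. In both cases finitely many coefficients must reach almost every point, as happens when the transform is computed on a bounded region. In the first case, inversion of the reassigned spectrogram of a rectangle is Hölder stable with every exponent below one, against bounded sets of competitors. As an application, these representations almost surely determine a noisy recording up to phase, for every signal and every nondegenerate noise.

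## 1. Introduction

A nonstationary time series is often studied through a picture of its energy in time and frequency. The spectrogram is the standard picture, and it is blurred by the window. Reassignment [11, 1] sharpens it by moving each value to a location computed from the phase of the short-time Fourier transform (STFT). The synchrosqueezing transform (SST) [6, 2] moves the complex coefficients instead, and only in frequency.

In applications, decisions are usually made from the sharpened magnitude alone. A statistical theory for SST was initiated by Sourisseau, Wu and Zhou [14]. They studied its distribution at one point, drew attention to the texture it produces in noise, and asked for inference based on the whole time-frequency representation (TFR). Wu and Zhou [15] later gave a uniform bootstrap under nonstationary noise. One question precedes any such inference: **how much of the recording survives in the TFR?**

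The usual view is that something is lost. Reassignment is described as non-reversible, and SST and its higher-order variants are presented as the remedy [2, 12, 7]. The reconstruction formula of SST, however, needs its complex values. It also fails for the complex-valued reassignment rule used in [14, 15]. Resynthesis from a reassigned spectrogram has been attempted numerically [9], but we know of no uniqueness theorem. Phase retrieval from the ordinary spectrogram [8] does not apply, because there the location of each value is known. After reassignment, one sees sums of values that came from unknown locations.

We show that, generically, only a global phase is lost. Theorem 5.1 gives uniqueness from an arbitrarily small patch of the picture, for the two classes of signals named in the abstract. Theorem 5.3 gives stability, and Theorem 5.4 treats the reassigned spectrogram of the whole plane under additional conditions at infinity. Theorem 6.1 gives the statistical consequences. The window is Gaussian throughout, as in [14].

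There are three technical challenges. The first is to separate the contributions that arrive at one point. We construct a derivation that changes the Jacobian of one contribution and fixes everything else. The second is that this construction fails for finite time series, where we use Ax's theorem [3] instead. The third is stability, for which we show that finitely many derivatives of the picture locally determine where its values came from.

Section 2 recalls the transforms, and Section 3 states the algebraic tool. Section 4 gives the model, Section 5 the main results, and Section 6 the application. Section 7 discusses what remains open. Proofs are in the appendices. For a holomorphic function $E$ we write $E^*(z)=\overline{E(\bar z)}$.

## 2. A summary of reassignment and SST

Let $h(s)=(2\pi)^{-1/2}e^{-s^2/2}$, and use angular frequency. The STFT of a nonzero tempered distribution $f$ is
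$$V_f(t,\eta)=f\big(h(\cdot-t)e^{-i\eta(\cdot-t)}\big).$$
We write $V_f^{(h')}$ for the STFT with window $h'$. Put
$$z=t-i\eta,\qquad F(z)=f(h(\cdot-z)),\qquad \phi=F'/F .$$
The function $F$ is entire of order at most two and determines $f$. For a second signal $g$ we write $G$. The STFT and the complex reassignment rule are
$$V_f=e^{-\eta^2/2}F(z),\qquad \Omega_f=\frac{\partial_tV_f}{iV_f}=-i\phi(z).$$
This holomorphic structure is known; see [5, 4]. The latter also treats SST as an image measure, as we do now.

For $\beta\in\{0,1\}$, define off the zeros of $F$
$$T_f(z)=t+\beta\,\Re\phi(z)+i\,\Im\phi(z).$$
Points of the target are written $w=\tau+i\xi$. The absolute Jacobian of $T_f$ is $|J|$, where
$$J=\Re\phi'+\beta|\phi'|^2 .$$
We consider three choices of $\beta$ and of a weight $W$.

| | Representation | $\beta$ | $W$ |
|---|---|---|---|
| (R) | reassigned spectrogram | 1 | $\lvert V_f\rvert^2$ |
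| (S) | SST with the real rule | 0 | $V_f$ |
| (S$_\alpha$) | SST with the complex rule, $\alpha>0$ | 0 | $V_f\,e^{-(\Re\phi)^2/\alpha}$ |

The TFR computed from a region $D$ is
$$P_{f,D}(w)=\sum_{z\in D,\ T_f(z)=w}\frac{W(z)}{|J(z)|}.\tag{2.1}$$
For bounded $D$, let $\mu_{f,D}$ be the image of $W\mathbf 1_D\,dt\,d\eta$ under $T_f$. If $J\not\equiv0$, which holds whenever $\phi'$ is nonconstant, then $P_{f,D}$ is the density of $\mu_{f,D}$. Otherwise $\mu_{f,D}$ is singular and $P_{f,D}=0$ almost everywhere.

The SST of [14], taken over a finite band $(0,H)$, is
$$S_f^{(\alpha)}(t,\xi)=\frac1{\sqrt{\pi\alpha}}\int_0^HV_f(t,\eta)\,e^{-|\xi-\Omega_f(t,\eta)|^2/\alpha}\,d\eta .$$
Since $|\xi-\Omega_f|^2=(\xi-\Im\phi)^2+(\Re\phi)^2$, it is the Gaussian smoothing in $\xi$ of the measure in case (S$_\alpha$).

## 3. Derivations and the chain rule

Let $U$ be a disc in the $w$-plane. Let $\mathbb K$ be the fraction field of the complex-valued real-analytic functions on $U$. Let $\mathscr D$ be the $\mathbb K$-vector space of $\mathbb C$-linear derivations $\delta$ of $\mathbb K$ with $\delta\tau=\delta\xi=0$. No continuity is required, so $\delta$ need not obey the chain rule. For $v$ analytic on $U$ and $E$ holomorphic near $v(U)$, the failure is measured by the linear functional
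$$\theta[E,v](\delta)=\delta(E(v))-E'(v)\,\delta v,\qquad \delta\in\mathscr D .$$

Call an entire function $F$ *hypertranscendental* if $z,F,F',F'',\dots$ are algebraically independent over $\mathbb C$. Otherwise call it *differentially algebraic*.

**Lemma 3.1.** Let $F$ be hypertranscendental, and let $u$ be a nonconstant analytic function on $U$. Take finitely many pairs $(E_i,v_i)$ such that, for each $i$, either $du\wedge dv_i\not\equiv0$ or $E_i=\exp$. Then the functionals $\theta[F^{(k)},u]$, $k\ge0$, are linearly independent modulo the span of the $\theta[E_i,v_i]$.

The use of these functionals and their Lie derivatives follows Ax [3]. Removing one direction at a time is the device of the Darmois–Skitovich theorem.

## 4. Mathematical model

**Definition 4.1.** A measurable set $D$ is *admissible* for $f$ if almost every $w$ has finitely many preimages in $D$ under $T_f$.

Every bounded set is admissible. Indeed, almost every value is regular, and its preimages can accumulate only at a zero of $F$. This is impossible when $\beta=1$, and possible for only countably many $\tau$ when $\beta=0$.

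Consequently a band $\mathbb R\times(0,H)$ is admissible when $\beta=0$. So is a threshold set $\{|V_f|>\nu\}$ with $\nu>0$, for either $\beta$, if $V_f^{(h')}=o(|z|)$. This follows from $|T_f-\bar z|\le|V_f^{(h')}/V_f|$, and it covers all $f\in L^p$, $1\le p\le\infty$.

**Definition 4.2.** A signal $f$ is *hypertranscendental* if $F$ is. A *finite time series* with step $\Delta>0$ is a distribution $f(\psi)=\sum_lf_l\psi(l\Delta)$ with finitely many, and at least two, nonzero $f_l\in\mathbb C$.

**Assumption 4.3.** The noise $\Phi$ is a random tempered distribution. For every $N$, the vector $(\Phi(h),\dots,\Phi(h^{(N)}))$ has a density on $\mathbb R^{N+1}$ (real noise) or on $\mathbb C^{N+1}$ (complex noise).

Stationary Gaussian noise with a positive spectral density, as in [14], satisfies this assumption. Neither stationarity nor Gaussianity is required.

**Proposition 4.4.** Hypertranscendental signals form a dense $G_\delta$ subset of $L^2(\mathbb R)$. Under Assumption 4.3, $f+\Phi$ is almost surely hypertranscendental, for every tempered distribution $f$.

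## 5. Invertibility of the nonlinear representations

### 5.1. Uniqueness

**Theorem 5.1.** Fix one of (R), (S), (S$_\alpha$). Let $f,g$ be nonzero tempered distributions with admissible sets $D,D'$. Assume that either

1. $f$ is hypertranscendental, or
2. $f$ and $g$ are finite time series with the same step.

If $|P_{f,D}|=|P_{g,D'}|$ on a subset of $T_f(D)$ of positive area, then $g=cf$ with $|c|=1$.

The regions need not agree or be known, so an unknown threshold or mask does no harm. Any patch that receives coefficients will do, including one that shows only noise texture.

**Corollary 5.2.** In either case of Theorem 5.1, if $S_f^{(\alpha)}=S_g^{(\alpha)}$ on a nonempty open set, then $f=g$.

### 5.2. Stability

Let $d_{BL}(\mu,\mu')$ be the supremum of $|\int\chi\,d(\mu-\mu')|$ over 1-Lipschitz functions with $|\chi|\le1$.

**Theorem 5.3.** Consider (R) on a bounded open rectangle $D$. Let $f$ be hypertranscendental, $\mathcal B$ a bounded set of tempered distributions, $K\subset\mathbb C$ compact, and $0<\gamma<1$. There is a constant $C$, depending on these data, such that
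$$\min_{|c|=1}\ \sup_K|V_g-cV_f|\le C\,d_{BL}(\mu_{f,D},\mu_{g,D})^{\gamma}\qquad\text{for all }g\in\mathcal B .$$

For example, suppose the masses of the two pictures on pixels of side $r$ agree up to a total error $r$. Then $d_{BL}=O(r)$, so the STFTs agree on $K$ up to a phase and an error $O(r^\gamma)$.

### 5.3. The whole plane

Without truncation, the sum (2.1) can be infinite. Call $f$ *tame* if it is hypertranscendental, $V_f=O(|z|^{1/20})$ at infinity, and every large $z$ satisfies
$$|V_f|\ge|z|^{-4/3}\quad\text{or}\quad|V_f^{(h')}|\ge|z|^{-2/3}.\tag{5.1}$$
Condition (5.1) excludes nearly double zeros far from the origin.

**Theorem 5.4.** Consider (R). If $f,g$ are tame and $P_{f,\mathbb C}=P_{g,\mathbb C}$ almost everywhere, then $g=cf$ with $|c|=1$. Moreover, if $f$ is any signal with bounded STFT and $\Phi$ is proper complex Gaussian white noise, then $f+\Phi$ is almost surely tame.

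## 6. An application – sufficiency of the TFR

We record $|P_{Y,D}|$ through its *pixel values*, that is, its integrals over dyadic squares.

**Theorem 6.1.** Let $Y=f+\Phi$, with $f$ tempered and $\Phi$ as in Assumption 4.3. Let $D$ be a nonempty bounded open set. The Borel maps below depend neither on $f$ nor on the law of $\Phi$.

1. Almost surely, $Y$ equals a Borel function of the restriction of $S_Y^{(\alpha)}$ to any fixed nonempty open set. This restriction is therefore a sufficient statistic.
2. For (R) and (S), a Borel function of $|P_{Y,D}|$ almost surely equals $Y$ times a unimodular factor. For (R), this also holds with $D=\mathbb C$ in the white noise setting of Theorem 5.4.
3. Fix two simple hypotheses within the model, and a test invariant under $Y\mapsto cY$, $|c|=1$. Its size and power are limits of those of tests that use finitely many pixel values of the picture in part 2.

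For real recordings, the ambiguity in part 2 is a sign.

## 7. Discussion and conclusion

For phase-invariant inference under Assumption 4.3, the picture supports every procedure that the recording supports. Any loss of power comes from how the picture is discretized or summarized.

Several questions remain open.

- We do not know whether Theorem 5.1 holds for all $L^2$ signals. Noise-free finite sums of tones, linear chirps or Hermite functions are differentially algebraic and are not covered.
- Corollary 5.2 uses the complex values of $S^{(\alpha)}_f$ and a finite band. We have not treated its modulus at fixed $\alpha$.
- The constant in Theorem 5.3 is not explicit, and the proof gives no efficient algorithm.
- Other windows, wavelets and higher-order SST need further work.

## Appendix A. Proof of Lemma 3.1

For $\partial\in\{\partial_\tau,\partial_\xi\}$ and $\delta\in\mathscr D$, the commutator $[\partial,\delta]$ lies in $\mathscr D$. For a linear functional $\theta$ on $\mathscr D$, put
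$$(\nabla_\partial\theta)(\delta)=\partial(\theta(\delta))-\theta([\partial,\delta]).$$
This is again a $\mathbb K$-linear functional. For $X=a\partial_\tau+b\partial_\xi$ with $a,b\in\mathbb K$, put $\nabla_X=a\nabla_{\partial_\tau}+b\nabla_{\partial_\xi}$. Direct expansion gives
$$\nabla_X(a\theta)=(Xa)\theta+a\nabla_X\theta,\qquad\nabla_X\theta[E,v]=(Xv)\,\theta[E',v].\tag{A.1}$$

We first show that the $\theta_k=\theta[F^{(k)},u]$ are independent. Otherwise some $\theta_r$ lies in the span of $\theta_0,\dots,\theta_{r-1}$. By (A.1) with $Xu\ne0$, this span contains every $\theta_k$. So every derivation of $\mathbb K$ vanishing on
$$\mathbb C\big(\tau,\xi,u,F(u),\dots,F^{(r-1)}(u)\big)$$
kills all $F^{(k)}(u)$. In characteristic zero, these elements are then algebraic over that finitely generated field. This contradicts hypertranscendence.

Let $M_0$ be the span of the $\theta_k$, and $M_i$ the span of the $\theta[E_i^{(k)},v_i]$, $k\ge0$. Each is invariant under every $\nabla_X$. Suppose that
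$$A+B_1+\dots+B_r=0,\qquad 0\ne A\in M_0,\quad B_i\in M_i .$$
Choose $X$ with $Xu\neq0$ and, unless $E_r=\exp$, with $Xv_r=0$. By (A.1), $B_r$ lies in a finite-dimensional $\nabla_X$-invariant space. Hence some operator $L=\nabla_X^q+\sum_{l<q}a_l\nabla_X^l$ kills $B_r$.

If the top term of $A$ is $a\theta_k$, the top term of $LA$ is $a(Xu)^q\theta_{k+q}\ne0$. Applying $L$ therefore gives a relation of the same kind with $r-1$ in place of $r$. After $r$ steps a nonzero element of $M_0$ vanishes, a contradiction. ∎

## Appendix B. Proof of uniqueness for hypertranscendental signals

A *sheet* of a holomorphic function $F_j$ is a real-analytic map $z_j:U\to\mathbb C$ that avoids its zeros and is a right inverse of the associated map $T$. Put $\phi_j=F_j'/F_j$ and $s_j=\phi_j'(z_j)$. Write $t_j,\eta_j,J_j,W_j$ for the values along the sheet, and $\rho_j=W_j/|J_j|$. The function $J_j$ has no zeros on $U$.

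From $d\tau=\Re((1+\beta s_j)dz_j)$ and $d\xi=\Im(s_jdz_j)$ we obtain
$$J_j\,dz_j=\bar s_j\,d\tau+i(1+\beta\bar s_j)\,d\xi.\tag{B.1}$$

Countably many sheets cover the regular points of $T_f$ and $T_g$. Under the hypothesis of Theorem 5.1, Sard's theorem and admissibility show that one finite list of sheets gives both sums (2.1) on a set of positive outer measure where their moduli agree. By analyticity, on some disc $U$,
$$\Big|\sum_{j=1}^n\rho_j\Big|^2=\Big|\sum_{j=n+1}^N\rho_j\Big|^2,\qquad n\ge1.\tag{B.2}$$
The left side uses distinct sheets of $F$. The right side, possibly empty, uses distinct sheets of $G$.

**Lemma B.1.** Let $z_1,z_2$ be sheets of $F_1,F_2$.

(a) If $dz_1\wedge dz_2\equiv0$, then $J_1=J_2$, and there are real $c,\kappa$ and $C\ne0$ with
$$z_2=z_1+m,\qquad m=-\beta c+i\kappa,\qquad F_2(z+m)=Ce^{cz}F_1(z).$$
The ratio $\lambda=W_2/W_1$ is the exponential of an affine function of $z_1,\bar z_1,\Re\phi_1(z_1)$. If also $|\lambda|\equiv1$ and $\phi_1'$ is nonconstant, then $m=c=0$ and $|C|=1$.

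(b) Suppose $F_1=F_2$ comes from a tempered distribution, $z_1\ne z_2$, and $dz_1\wedge dz_2\equiv0$. Then $F_1$ is differentially algebraic.

(c) Suppose $F_1,F_2$ come from tempered distributions and $dz_1\wedge d\bar z_2\equiv0$. Then $F_1$ is differentially algebraic.

*Proof.* (a) By (B.1), the hypothesis gives $s_1=s_2$, and then $dz_1=dz_2$. Thus $z_2=z_1+m$ and $\phi_2(z+m)=\phi_1(z)+c$. Since both sheets lie over $w$, the constant $c$ is real and $\Re m=-\beta c$.

The ratio of the two STFT values is $Ce^{cz_1+\kappa\eta_1-\kappa^2/2}$, which gives the form of $\lambda$. If $|\lambda|\equiv1$, then $ct+\kappa\eta$ is constant in cases (R) and (S), and $ct+\kappa\eta-2c\,\Re\phi_1/\alpha$ is constant in case (S$_\alpha$). As $\phi_1$ is not affine, $c=\kappa=0$, and so $|C|=1$.

(b) Here $m\neq0$. For a suitable $b$ we have $F_1(z)=e^{cz^2/(2m)+bz}\Pi(z)$, with $\Pi$ entire and $m$-periodic. On the line $z=irm$, $r\in\mathbb R$, the quadratic form $\Re(cz^2/2m)-\eta^2/2$ equals $r^2c^2(\beta-\beta^2)/2=0$. It is therefore $O(1+|z|)$ on a period strip parallel to this line.

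The STFT grows at most polynomially, so $\Pi$ grows at most exponentially on the strip. Its Fourier series is therefore finite, and $F_1$ is differentially algebraic.

(c) Here $\bar z_2=\Lambda(z_1)$ with $\Lambda$ holomorphic. Comparing first $\xi$ and then $\tau$ gives constants $a,b$ with
$$\phi_2^*\circ\Lambda=a-\phi_1,\qquad\Lambda(z)=z+2\beta\phi_1(z)+b .$$

If $\beta=0$, then $\phi_2^*(z+b)=a-\phi_1(z)$ on $\mathbb C$. Logarithmic derivatives of entire functions have positive residues, so $F_1$ has no zeros. Having finite order, it is the exponential of a polynomial.

If $\beta=1$, put $A_j=z+2\phi_j$. Then $A_2^*(A_1(z)+b)=z+2a+b$, and this identity continues to the complement of the poles of $A_1$. So $A_1$ is injective there, and hence is a Möbius map. Thus $\phi_1$ is rational. ∎

**Proposition B.2.** Let (B.2) hold for sheets of arbitrary holomorphic functions, with $F_1$ entire and hypertranscendental. Assume that $dz_1\wedge d\bar z_j\not\equiv0$ for all $j$. Assume also that at most one $k\ne1$ has $dz_1\wedge dz_k\equiv0$, and that any such $k$ exceeds $n$. Then such a $k$ exists, $z_k=z_1$, and $F_k=CF_1$ with $|C|=1$.

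*Proof.* Put $\lambda=W_k/W_1$ if $k$ exists, and $\lambda=0$ otherwise. Lemma 3.1 and linear algebra give $\delta\in\mathscr D$ with $\theta[F_1'',z_1](\delta)=1$ that obeys the chain rule for:

- $F_1(z_1)$ and $F_1'(z_1)$;
- $F_j^{(l)}(z_j)$, for $l\le2$ and $j\ne1,k$;
- $(F_j^*)^{(l)}(\bar z_j)$, for $l\le2$ and all $j$;
- the exponentials occurring in $W_j,\overline{W_j},\lambda,\bar\lambda$.

For $j\ne k$, the chain rule then holds for $\phi_j(z_j)$ and its conjugate. The computation behind (B.1) is therefore valid with $\delta$ in place of $d$. Since $\delta\tau=\delta\xi=0$, it gives $\delta z_j=\delta\bar z_j=0$.

It follows that $\delta$ kills $W_1$, $\lambda$, the $\rho_j$ with $j\ne1,k$, and all their conjugates. However, $\delta\bar s_1=0$ and $\delta s_1=1/F_1(z_1)$. As $s_1$ is nonconstant,
$$\delta J_1=\frac{\tfrac12+\beta\bar s_1}{F_1(z_1)}\ne0 .$$
So $x=1/|J_1|=\pm1/J_1$ is transcendental over the field $\ker\delta$. Equation (B.2) reads
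$$(W_1x+B)(\overline{W_1}x+\bar B)=(\lambda W_1x+B')(\bar\lambda\overline{W_1}x+\bar B'),$$
with all coefficients in $\ker\delta$. Comparing the coefficients of $x^2$ gives $|\lambda|\equiv1$. Lemma B.1(a) finishes the proof. ∎

*Proof of Theorem 5.1, case 1.* We check the hypotheses of Proposition B.2. Lemma B.1(c) excludes $dz_1\wedge d\bar z_j\equiv0$, and Lemma B.1(b) excludes $dz_1\wedge dz_j\equiv0$ for $1<j\le n$. If two sheets of $G$ had differentials parallel to $dz_1$, then $G$ would be differentially algebraic by (b). By (a), so would $F$. ∎

*Proof of Corollary 5.2, given Theorem 5.1.* For each $t$ in some bounded interval $I$, the two transforms agree on an interval of $\xi$. They are entire in $\xi$, so they agree for all $\xi$. Gaussian convolution is injective on finite measures. Hence $\mu_{f,D}=\mu_{g,D}$ in case (S$_\alpha$), with $D=I\times(0,H)$.

The set $T_f(D)$ has positive area, so $g=cf$ and $P_{f,D}=cP_{f,D}$. If $P_{f,D}$ vanished almost everywhere, Theorem 5.1 would apply to $g=2f$ and $D'=\emptyset$, which is absurd. Thus $c=1$. ∎

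## Appendix C. Proof of uniqueness for finite time series

We use the following case of Ax's theorem [3, Theorem 3]. If analytic functions $b_1,\dots,b_q$ on $U$ are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(b_1,\dots,b_q,e^{b_1},\dots,e^{b_q})\ge q+\operatorname{rank}(\partial_\tau b_i,\partial_\xi b_i)_i .$$

For a finite time series, $F(z)=h(z)\Pi(e^{\Delta z})$, where $\Pi$ is a Laurent polynomial with at least two terms. The rational function $Q(y)=\Delta y\Pi'(y)/\Pi(y)$ is nonconstant, and is finite and real at $0$ and $\infty$. With $\Pi$ and $Q$ evaluated at $e^{\Delta z}$,
$$V_f=h(t)e^{it\eta}\Pi,\qquad\phi=Q-z,\qquad\tau=(1-\beta)t+\beta\Re Q,\qquad\xi=\eta+\Im Q .$$
Since $yQ'(y)$ is nonconstant, no first partial derivative of $\Re Q$ or $\Im Q$ in $t$ or $\eta$ vanishes identically.

Start from (B.2). Along the $j$th sheet put
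$$a_j=e^{\Delta t_j},\qquad y_j=e^{-i\Delta\eta_j},\qquad q_j=\Im Q_j,\qquad L_j=\mathbb C(a_j,y_j).$$
The field $L_j$ contains $\Pi_j$, $Q_j$, their conjugates, and $J_j$. It also contains $\sigma$, defined as $\tau$ if $\beta=1$ and as $e^{\Delta\tau}$ if $\beta=0$.

We have $d\tau\wedge d\eta_j\not\equiv0$, so $L_j$ is algebraic over $\mathbb C(\sigma,y_j)$. Let $\partial_j$ denote differentiation in $\eta_j$ at fixed $\tau$. It preserves $L_j$. Also $\partial_jq_j\ne0$, because $d\tau\wedge dq_j\not\equiv0$.

**Step 1: equivalent sheets.** Write $j\sim k$ if $\eta_j-\eta_k$ is constant. Then $dz_j\wedge dz_k\equiv0$. This is clear for $\beta=0$, and for $\beta=1$ it holds because $Q_j-Q_k$ is constant. Lemma B.1(a) gives
$$Q_k(e^{\Delta m}y)=Q_j(y)+m+c .$$
Setting $y=0$ shows that $m$ is real. Thus $m=-\beta c$, $\eta_j=\eta_k$ and $L_j=L_k$.

If both sheets belong to one signal, then $m=0$. For $\beta=1$, this is because a nonconstant rational function is not invariant under a nontrivial positive dilation. So each class has at most one sheet on each side of (B.2). Let $I$ be a set of class representatives with $1\in I$.

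**Step 2: a transcendence basis.** Choose $I_0,I_1\subset I$ indexing $\mathbb Q$-bases, modulo constants, of the spans of the $\eta_j$ and of the $t_j$. Let $L$ be generated over $\mathbb C$ by $\tau,\xi$ and all $t_j,\eta_j,a_j,y_j$. Since $\eta_j=\xi-q_j$, the field $L$ is algebraic over the field generated by
$$\sigma,\quad\xi,\quad(y_j)_{j\in I_0},\quad(t_j)_{j\in I_1}.\tag{C.1}$$

Apply Ax's theorem to the real functions $\Delta t_j$, $j\in I_1$, together with the imaginary functions $-i\Delta\eta_j$, $j\in I_0$. The rank is two, so (C.1) is a transcendence basis of $L$. Put
$$\mathcal A=\mathbb C+\sum_j\mathbb Q\,\Delta t_j+\sum_j\mathbb Q\,i\Delta\eta_j .$$
Enlarging the list in Ax's theorem gives a second fact.

(∗) If analytic functions in $L$ are $\mathbb Q$-linearly independent modulo $\mathcal A$, their exponentials are algebraically independent over $L$.

For $j\in I_0$, let $\delta_j$ be the derivation of $L$ with $\delta_jy_j=-i\Delta y_j$ that kills the rest of (C.1).

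We claim that $I_0=I$. Otherwise some $k\in I\setminus I_0$ has $\eta_k=c_0+\sum_{j\in I_0}c_j\eta_j$, with $c_j$ rational for $j\in I_0$. Then
$$\Big(1-\sum_{j\in I_0} c_j\Big)\xi=q_k-\sum_{j\in I_0} c_jq_j+c_0 .$$
The right side is algebraic over $\mathbb C(\sigma,(y_j)_{j\in I_0})$, so $\sum_{j\in I_0} c_j=1$. As $k$ is equivalent to no member of $I_0$, two distinct indices $j,l\in I_0$ have $c_jc_l\neq0$.

On $L_k$ we have $\delta_j=c_j\partial_k$, since the two sides agree on $\sigma$ and $y_k$. Applying $\delta_j\delta_l$ to the last display gives $\partial_k^2q_k=0$. For generic fixed $\tau$, the function $q_k$ is thus affine and nonconstant in $\eta_k$. It is also algebraic in $e^{-i\Delta\eta_k}$, which is impossible. This proves the claim.

In particular, $\delta_j$ acts as $\partial_j$ on $L_j$ and kills the fields of the other classes.

**Step 3: removing the phases.** Let $\beta=0$. The functions $i\tau\eta_j$, $j\in I$, are $\mathbb Q$-independent modulo $\mathcal A$ and the real functions. Indeed, a relation would make some $\sum_{j\in I}(c_j\tau+c_j')\eta_j$ constant, and applying $\delta_j$ gives $c_j=c_j'=0$.

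By (∗), the $e^{i\tau\eta_j}$ are algebraically independent over the field obtained by adjoining to $L$ the real exponentials in the weights. View (B.2) as a Laurent polynomial identity in them. Its constant term is
$$\sum_{j\le n}|\rho_j|^2=\sum_{j>n}|\rho_j|^2 .$$

In case (R) we simply take square roots in (B.2). After cancelling a common factor, every case therefore gives
$$\sum_{j\le n}e^{b_j}r_j=\sum_{j>n}e^{b_j}r_j,\qquad 0<r_j\in L_j.\tag{C.2}$$
In case (R), $b_j=-t_j^2$ and $r_j=|\Pi_j|^2/|J_j|$. In the other cases $r_j=|\Pi_j|^2/J_j^2$, with $b_j=0$ for (S) and $b_j=-2(\Re Q_j-\tau)^2/\alpha$ for (S$_\alpha$).

**Step 4: conclusion.** Put $\lambda=W_k/W_1$ if some $k>n$ is equivalent to $1$, and $\lambda=0$ otherwise. By Lemma B.1(a), it suffices to prove $|\lambda|\equiv1$.

*Case (S).* By Step 1, $|\lambda|$ depends only on $\tau$. Applying $\delta_1$ to (C.2) gives $(1-|\lambda|^2)\partial_1r_1=0$. As a rational function of $y_1$, the product $\Pi_1(a_1y_1)\Pi_1^*(a_1/y_1)$ has a pole at infinity, while $J_1\to-1$ there. Hence $\partial_1r_1\ne0$ and $|\lambda|\equiv1$.

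*Cases (R) and (S$_\alpha$).* By (∗), the terms of (C.2) with $b_j-b_1\in\mathcal A$ cancel among themselves. It suffices to show that every such $j$ is equivalent to $1$. Being real, $b_j-b_1$ is affine in the algebraically independent variables $(t_l)_{l\in I_1}$. Suppose that $j\not\sim1$.

In case (R), $(t_j-t_1)(t_j+t_1)$ is affine, so one factor is constant and $a_j=Ca_1^{\pm1}$. But $\delta_1a_j=0$, whereas $\delta_1a_1\ne0$ because $d\tau\wedge dt_1\not\equiv0$.

In case (S$_\alpha$), applying $\delta_1$ to $b_j-b_1$ gives $(\Re Q_1-\tau)\,\partial_1\Re Q_1=0$. Neither factor vanishes identically.

Both cases give a contradiction. This proves case 2 of Theorem 5.1. ∎

## Appendix D. Proof of Theorem 5.3

Choose a small disc $U\subset T_f(D)$ over which the preimages in $\overline D$ are regular and interior. They form sheets $z_1,\dots,z_n$. Put
$$\rho=\sum_j\rho_j,\qquad p_j=|V_f(z_j)|^2,\qquad s_j^{(l)}=\phi^{(l+1)}(z_j).$$
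Let $Y^M$ be the real vector formed by all $z_j,p_j,s_j^{(0)},\dots,s_j^{(M)}$. It has $n(2M+5)$ coordinates. Since $\phi(z_j)=w-t_j$, its derivatives are given by (B.1) and
$$dp_j=2p_j\big(\Re((w-t_j)dz_j)-\eta_jd\eta_j\big),\qquad ds_j^{(l)}=s_j^{(l+1)}dz_j.\tag{D.1}$$
So the derivatives of $\rho$ up to order $M$ equal $\Psi_M(w,Y^M)$, for a rational map $\Psi_M$ depending only on the signs of the $J_j$. Its denominators are products of the $J_j$.

**Step 1: the coordinates are algebraically independent over $\mathbb C(\tau,\xi)$.** By Lemma B.1, the $2n$ forms $dz_j,d\bar z_j$ are pairwise nonparallel. By Lemma 3.1, the $n(2M+6)$ functionals
$$\theta[F^{(k)},z_j],\quad\theta[(F^*)^{(k)},\bar z_j],\qquad k\le M+2,$$
are independent modulo the $\theta[\exp,\eta_j^2]$.

Each $F^{(k)}(z_j)/F(z_j)$ is a polynomial in $w$ and $Y^M$, and $\overline{F(z_j)}=p_je^{\eta_j^2}/F(z_j)$. Modulo the $\theta[\exp,\eta_j^2]$, the functionals above therefore lie in the span of the evaluations $\delta\mapsto\delta x$, where $x$ is a coordinate of $Y^M$ or one of the $F(z_j)$. There are exactly $n(2M+6)$ such evaluations, so they are linearly independent. An algebraic relation of minimal degree among the coordinates would contradict this.

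Hence no nonzero minor of $\partial\Psi_M/\partial Y^M$ vanishes identically along the sheets. We may fix $w_0\in U$ such that:

- every $\Psi_M(w_0,\cdot)$ has maximal, hence locally constant, rank at $Y^M(w_0)$;
- the $2n$ forms are pairwise nonparallel at $w_0$;
- $s_j(w_0)\ne-\frac12$ for all $j$.

**Step 2: some $\Psi_M(w_0,\cdot)$ is an immersion at $Y^M(w_0)$.** For $M\ge1$, the $M$th derivative of $\rho$, viewed as a binary form, is
$$\sum_j2\Re\Big(\mp\frac{p_j(\frac12+\bar s_j)}{J_j^2}\,s_j^{(M)}(dz_j)^M\Big)+\text{a function of }(w,Y^{M-1}).$$
For $M\ge M_0:=2n-1$, the $M$th powers of $2n$ pairwise nonparallel linear forms are independent. This is the Vandermonde argument familiar from web geometry. So the $s_j^{(M)}$ are analytic functions of $w$, $Y^{M-1}$ and the $M$th derivative of $\rho$. This holds whenever $Y^0$ lies in a neighbourhood of $Y^0(w_0)$ that does not depend on $M$.

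For $M\ge M_0$, the fibre of $\Psi_M(w_0,\cdot)$ through $Y^M(w_0)$ is therefore a graph over an analytic subset $Z_M$ of one fixed neighbourhood of $y_0=Y^{M_0-1}(w_0)$. The sets $Z_M$ decrease with $M$. By the constant rank theorem, each is a manifold near $y_0$.

Suppose that no $\Psi_M(w_0,\cdot)$ is an immersion. Then the dimensions of these manifolds stabilize at a positive value. By the identity theorem, a connected piece of one of them lies in all $Z_M$. Take $y\ne y_0$ in this piece, close to $y_0$.

The point $y$ defines $n$ formal sheets whose densities sum to the Taylor series of $\rho$. They solve the closed analytic first-order system obtained from (B.1) and (D.1) by eliminating the $s_j^{(M_0)}$. Solving that system along rays from $w_0$ shows that the series converge.

By (B.1), the function $w-t_j$ on each new sheet is holomorphic in $z_j$, with derivative $s_j$. Together with (D.1), this shows that the new sheets are sheets of holomorphic germs. Their differentials are close to the old ones, so Proposition B.2 applies to each old sheet in turn. It gives $y=y_0$, a contradiction.

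Fix $M$ for which we have an immersion. Then $(w,Y^M)\mapsto(w,\Psi_M)$ has a Lipschitz left inverse near $(w_0,Y^M(w_0))$.

**Step 3: the estimate.** Enlarge $K$ to a closed disc containing $\overline D$ in its interior. Put
$$\epsilon=d_{BL}(\mu_{f,D},\mu_{g,D}),\qquad\mathsf e=\min_{|c|=1}\sup_K|G-cF|,$$
and rotate $g$ so that the minimum occurs at $c=1$.

Suppose first that $\mathsf e$ is small. Over a fixed small disc around $w_0$, the preimages of $T_g$ in $D$ consist of $n$ sheets close to those of $f$, and possibly of points near the zeros of $F$.

At the latter points $|G'|\le C_0|G|$, with $C_0$ depending only on $D$ and $w_0$. We may take the neighbourhoods of the zeros so small that $|F'|\ge2C_0|F|$ in them. These two inequalities force $|G|=O(\mathsf e)$. Such points therefore carry mass $O(\mathsf e^2)$.

Let $\tilde\rho$ be the density of the $n$ perturbed sheets. Against test functions bounded in $C^1$, the difference $\tilde\rho-\rho$ is $O(\epsilon+\mathsf e^2)$. It is also bounded in every $C^k$. For any $\gamma_1<1$, interpolation gives on a smaller disc
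$$\|\tilde\rho-\rho\|_{C^M}\le C(\epsilon+\mathsf e^2)^{\gamma_1}.$$

By Step 2, the same bound holds near $w_0$ for the changes in $z_1$ and $p_1$. Since $\phi(z_1)=w-t_1$, it holds for $G'/G-F'/F$ and $|G|-|F|$ on a fixed small disc. Integration gives it for $G-cF$ on that disc, for some $|c|=1$.

The functions $G$, $g\in\mathcal B$, are uniformly bounded on each disc. The three circles theorem, with a large enough outer radius, gives
$$\mathsf e\le C(\epsilon+\mathsf e^2)^{\gamma_1^2}.$$
Choose $\gamma_1^2>\max(\gamma,\frac12)$. The term in $\mathsf e$ on the right is absorbed when $\mathsf e\le\mathsf e_0$, for some fixed $\mathsf e_0>0$. This proves the estimate in that range.

It remains to bound $\epsilon$ below when $\mathsf e\ge\mathsf e_0$. Otherwise, by compactness, some sequence in $\mathcal B$ with $\epsilon\to0$ and $\mathsf e\ge\mathsf e_0$ converges to a tempered distribution $g$. The functions $G$ converge locally uniformly, so dominated convergence gives $\mu_{g,D}=\mu_{f,D}$. By Theorem 5.1, $g=cf$ with $|c|=1$, contradicting $\mathsf e\ge\mathsf e_0$. ∎

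## Appendix E. Proof of Theorem 5.4

For $\zeta=t-i\eta$, put $R=|\zeta|$ and $F_\zeta(u)=e^{-\eta^2/2-i\eta u}F(\zeta+u)$. Then
$$F_\zeta(0)=V_f(\zeta),\qquad F_\zeta'(0)=-V_f^{(h')}(\zeta),\qquad|F_\zeta(u)|=e^{(\Im u)^2/2}|V_f(\zeta+u)| .$$
With $\psi=F_\zeta/F_\zeta'$, we have
$$T_f(\zeta+u)=\bar\zeta+\Re u+1/\psi(u).$$
For tame $f$, the function $F_\zeta$ and its first two derivatives are $O(R^{1/20})$ on the unit disc.

**Step 1: distant preimages contribute an analytic function.** Fix a disc $B$ centred at $0$. Let $T_f(\zeta)\in B$ with $R$ large. Then $|\psi(0)|\sim1/R$, so (5.1) gives $|F_\zeta'(0)|\ge R^{-2/3}$.

On $|u|\le R^{-3/4}$ it follows that $F_\zeta'(u)\sim F_\zeta'(0)$ and
$$\psi'=1-\psi F_\zeta''/F_\zeta'=1+O(R^{-1/30}).$$
So $\psi$ is univalent there, and $T_f(\zeta+u)=w\in B$ is equivalent to
$$u=\psi^{-1}\Big(\frac1{w-\bar\zeta-(u+\bar u)/2}\Big).$$

Treat $\bar u$ and $\bar w$ as independent variables and add the conjugate equation. The resulting system is a contraction with constant $O(R^{-2})$. Hence $\zeta$ lies on a sheet over all of $B$, which extends holomorphically to $(w,\bar w)\in B\times B$. This sheet has $u=O(1/R)$, and there is no other preimage within distance $R^{-3/4}$ of $\zeta$.

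On the extension, $|\phi'|=|\psi'/\psi^2|\asymp R^2$ and $W=O(R^{1/10-2})$. So the density of the sheet is $O(R^{1/10-6})$. A unit square meets $O(R^{3/2})$ such sheets. The sum of their densities therefore converges uniformly and is real-analytic on $B$. The remaining preimage of $B$ is bounded and is mapped properly to $B$.

**Step 2: folds give a finite identity.** We have $J=|\phi'+\frac12|^2-\frac14$. By Picard's theorem, the critical curve $\{J=0\}$ is nonempty. Moreover $dJ\neq0$ on it wherever $\phi''\ne0$.

The map $T_f$ is not constant on any arc. Indeed, suppose it equals $w_1$ on an arc, and put $A=z+2\phi$. Then $A^*(2w_1-A(z))=2\bar w_1-z$ on the arc, and hence identically. As in Lemma B.1(c), $\phi$ would be rational.

Thus all but countably many critical points are folds: $dJ\neq0$ there, and $T_f$ immerses the critical curve. The same holds for $g$.

Take an analytic arc $\{\ell=0\}$ of fold values of $T_f$, with $d\ell\ne0$. Two analytic arcs either meet at an isolated point or coincide near it. So we can choose $w_0$ on our arc whose critical preimages, for both signals, are all folds over this arc.

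In analytic coordinates, such a fold is $(x_1,x_2)\mapsto(x_1,\ell)=(x_1,\pm x_2^2)$. It contributes two sheets on one side, with total density $|\ell|^{-1/2}$ times an analytic function. Choose the sign of $\ell$ so that some fold of $T_f$ covers $\{\ell>0\}$. By Step 1, on that side and near $w_0$,
$$P_{f,\mathbb C}=\ell^{-1/2}A_f+B_f,\qquad P_{g,\mathbb C}=\ell^{-1/2}A_g+B_g .$$
All four coefficients are analytic across the arc, and the singular terms are finite sums of sheet densities.

Equality of the pictures gives $(A_f-A_g)^2=\ell\,(B_f-B_g)^2$. Comparing the parities of the orders of vanishing along the arc forces $A_f=A_g$. This is an identity (B.2) on a small disc, so Appendix B gives $g=cf$ with $|c|=1$.

**Step 3: noise is tame.** Let $Y=f+\Phi$. The suprema of $|V_Y|$ over unit squares have uniformly Gaussian tails. Hence almost surely $|V_Y|\le R^{1/20}$ for all large $R$.

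Suppose (5.1) fails at a point of modulus about $R$. By Taylor's formula, the nearest point of a grid of mesh $R^{-2/3}$ satisfies
$$|V_Y|\le CR^{-4/3+1/20},\qquad|V_Y^{(h')}|\le CR^{-2/3+1/20}.$$
The pair $(V_Y,V_Y^{(h')})$ has a uniformly bounded density on $\mathbb C^2$, so this event has probability $O(R^{-19/5})$. A dyadic annulus contains $O(R^{10/3})$ grid points. The resulting bounds $O(R^{-7/15})$ are summable over dyadic $R$. The Borel–Cantelli lemma and Proposition 4.4 finish the proof. ∎

## Appendix F. Proofs of Proposition 4.4 and Theorem 6.1

*Proof of Proposition 4.4.* We use the observation of Ritt and Gourin [13]. Suppose $F$ is differentially algebraic. Take an equation of minimal order $r$, and of minimal degree in $F^{(r)}$. Its coefficients generate a field $k_0$ of finite transcendence degree over $\mathbb Q$.

Differentiating the equation puts every derivative of $F$ in $k_0(z,F,\dots,F^{(r)})$. So, for some $N$, a nonzero polynomial with integer coefficients vanishes identically on $(F,\dots,F^{(N)})$.

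There are countably many such polynomials, and each defines a closed set of signals. On that set, the vector with entries $F^{(k)}(0)=(-1)^kf(h^{(k)})$, $k\le N$, lies in a fixed hypersurface. Since the $h^{(k)}$ are linearly independent, the set is nowhere dense in $L^2$. By Assumption 4.3, $f+\Phi$ lies in it with probability zero. ∎

*Proof of Theorem 6.1.* Tempered distributions form a standard Borel space. By the previous proof, the hypertranscendental ones form a Borel subset $\mathcal T$, which contains $Y$ almost surely. We use the Lusin–Souslin theorem [10, §15.A]: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image.

For part 1, record the continuous function $S^{(\alpha)}$ at the rational points of the open set. This map is Borel, and it is injective on $\mathcal T$ by Corollary 5.2.

For part 2, let $\mathcal T_+\subset\mathcal T$ consist of the signals for which the first nonzero Taylor coefficient of $F$ at $0$ is positive. This Borel set meets each orbit $\{cf:|c|=1\}$ in $\mathcal T$ exactly once. The pixel values are total variations of $\mu_{f,D}$ on squares, so they are Borel and constant on orbits. By Theorem 5.1 they are injective on $\mathcal T_+$. For $D=\mathbb C$, use the Borel set of tame signals and Theorem 5.4 instead.

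For part 3, part 2 shows that the test is almost surely a function of the countably many pixel values. Take its conditional expectations given the first $k$ of them, under the average of the two hypotheses. These are tests, and by martingale convergence they converge to the original test in $L^1$ under each hypothesis. ∎
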